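\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand\Pl{\mathbb{P}l}
\newcommand\Y{\mathbb{Y}}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\newcommand\Cut{\mathrm{Cut}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\title{Large Deviations of Local Patterns for Plancherel Young Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a large deviation principle at speed $\sqrt n$ for the counts of local patterns, such as corners, in a Plancherel Young diagram with $n$ cells, and more generally under the weights $(\dim\lambda)^\beta$, $\beta>0$. The limiting logarithmic moment generating function is differentiable everywhere, so no local pattern produces a first-order phase transition. The main step is a uniqueness theorem for the log-gas on $\Z$ with an arbitrary translation invariant interaction of finite range added. Among stationary measures satisfying a mild bound on fluctuations, this gas has at most one Gibbs measure of a given density, provided that the density is irrational or has denominator $b$ with $\beta<2b^2$.
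\end{abstract}

\section{Introduction}

Let $\Y_n$ be the set of Young diagrams with $n$ cells, and let $\Y=\bigcup_{n\ge0}\Y_n$. The boundary of a diagram $\lambda$ is encoded by its sequence of \emph{descents} $c(\lambda)\in\{0,1\}^\Z$. Here $c_i(\lambda)=1$ exactly when $i=\lambda_j-j$ for some $j\ge1$, with $\lambda_j=0$ for large $j$. We call the ones particles and the zeros holes. For $\beta>0$ let $\Pl^{(n)}_\beta$ be the probability measure on $\Y_n$ proportional to $(\dim\lambda)^\beta$. For $\beta=2$ it is the \emph{Plancherel measure} $\Pl^{(n)}(\lambda)=(\dim\lambda)^2/n!$.

By \cite{BOO,Jo}, the descents of a Plancherel diagram near the point $u\sqrt n$, $|u|<2$, converge to the discrete sine process of density
$$\rho(u)=\frac1\pi\arccos\frac u2 .$$
We put $\rho(u)=1$ for $u<-2$ and $\rho(u)=0$ for $u>2$.

A \emph{pattern} of length $r$ is a bounded real function $F(u;a)$ of $u\in\R$ and $a\in\{0,1\}^r$ that is continuous in $u$ and vanishes on the two constant words. Its count is
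$$S_F(\lambda)=\sum_{i\in\Z}F\big(i/\sqrt n;\,c_i(\lambda),\dots,c_{i+r-1}(\lambda)\big).$$
The vanishing condition makes the sum finite. Every function of $a$ is a pattern plus an affine function of $a_1$. The pattern $(1-a_1)a_2$ counts corners, that is, distinct parts, and $(1-a_1)a_{k+1}$ counts hooks of length $k$.

For the Plancherel measure, Bufetov \cite{Bu} proved the law of large numbers for $S_F/\sqrt n$. Tolmachov \cite{To} showed that the number of descents in a growing bulk interval has logarithmic variance, whereas the number of corners in certain short intervals has linear variance and is asymptotically normal. Han and Xiong \cite{HX} found complete expansions for the mean numbers of hooks. These results concern typical diagrams. We ask how unlikely an atypical frequency of a pattern is, and what a diagram with that frequency looks like.

For patterns $F^1,\dots,F^d$ and $t\in\R^d$ write $F^t=\sum_jt_jF^j$ and $\mathbf S=(S_{F^1},\dots,S_{F^d})$.

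\begin{theorem}\label{main}
Let $\beta>0$. For every pattern $F$ there is a finite limit
$$\Lambda(F)=\lim_{n\to\infty}\frac1{\sqrt n}\log\E_{\Pl_\beta^{(n)}}e^{S_F}.$$
For any patterns $F^1,\dots,F^d$ the following holds.
\begin{enumerate}
\item The function $\Lambda(t)=\Lambda(F^t)$ is continuously differentiable on $\R^d$.
\item Under $\Pl_\beta^{(n)}$ the vectors $\mathbf S/\sqrt n$ satisfy the large deviation principle with speed $\sqrt n$ and good rate function $\Lambda^*(s)=\sup_t(t\cdot s-\Lambda(t))$.
\item Suppose that the $F^j$ do not depend on $u$ and that no nontrivial linear combination of the $S_{F^j}$ is constant on $\Y$. Then $\nabla\Lambda$ is a homeomorphism of $\R^d$ onto the interior of $\{\Lambda^*<\infty\}$, and $\Lambda^*$ is strictly convex and continuously differentiable there.
\end{enumerate}
\end{theorem}

All three statements apply, for example, to the number of corners.

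The function $\Lambda$ is expressed through Gibbs measures of a lattice log-gas. Fix $\rho\in(0,1)$. The \emph{heights} of $c\in\{0,1\}^\Z$ are given by $h_0=0$ and $h_x-h_{x-1}=c_x-\rho$. A stationary probability measure on $\{0,1\}^\Z$ is \emph{admissible of density $\rho$} if
\begin{equation}\label{adm}
\sum_{x\ge1}x^{-2}\,\E|h_x|<\infty .
\end{equation}
By the ergodic theorem, this implies $h_x=o(|x|)$ almost surely and in $L^1$.

An \emph{interaction} is any function $f:\{0,1\}^r\to\R$; we write $f_i(c)=f(c_i,\dots,c_{i+r-1})$. If $c'$ is obtained from $c$ by permuting finitely many entries, put
\begin{equation}\label{D}
D(c,c')=\beta\lim_{R\to\infty}\sum_{-R\le x<y\le R}(c'_xc'_y-c_xc_y)\log(y-x)+\sum_i\big(f_i(c')-f_i(c)\big).
\end{equation}
The limit exists as soon as $\sum_{0<|y|\le R}c_y/y$ converges. Summation by parts shows that this holds almost surely under an admissible measure. An admissible measure is a \emph{Gibbs measure} for $(\beta,f,\rho)$ if
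\begin{equation}\label{gibbs}
\E\big[\one_{\{c|_I=a\}}\,e^{D(c,\theta c)}\,\Phi(\theta c)\big]=\E\big[\one_{\{c|_I=a'\}}\,\Phi(c)\big]
\end{equation}
for all measurable $\Phi\ge0$, all finite intervals $I$, and all words $a,a'\in\{0,1\}^I$ with equally many particles. Here $\theta$ replaces $a$ by $a'$.

\begin{theorem}\label{unique}
Let $\beta>0$ and $\rho\in(0,1)$. Suppose that $\rho$ is irrational, or that $\rho$ has denominator $b$ in lowest terms and $\beta<2b^2$. Then for every interaction $f$ there is at most one Gibbs measure for $(\beta,f,\rho)$, and any such measure is ergodic.
\end{theorem}

For $\beta<8$, and so in the Plancherel case, this covers all densities. A crystallization transition at rational densities is predicted in the physics literature \cite{NS}; we make no claim for $\beta\ge2b^2$. Since $\rho(u)$ is irrational for almost every $u$, Theorem \ref{main} needs no restriction on $\beta$.

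\begin{theorem}\label{cond}
Let $\beta>0$ and let $F,G$ be patterns. For almost every $u\in(-2,2)$ there is exactly one Gibbs measure $\mu_{F,u}$ for $(\beta,F(u;\cdot),\rho(u))$, and
\begin{equation}\label{Gamma}
\frac{d}{dt}\Big|_{t=0}\Lambda(F+tG)=\Gamma(F,G):=\int_{-2}^2\E_{\mu_{F,u}}G(u;c_1,c_2,\dots)\,du .
\end{equation}
In particular $\Lambda(F)=\int_0^1\Gamma(tF,F)\,dt$. If $s=\nabla\Lambda(t)$ in the notation of Theorem \ref{main}, then for every $\varepsilon>0$
$$\lim_{\delta\to0}\limsup_{n\to\infty}\frac1{\sqrt n}\log\Pl_\beta^{(n)}\Big(\Big|\frac{S_G}{\sqrt n}-\Gamma(F^t,G)\Big|\ge\varepsilon\ \Big|\ \Big|\frac{\mathbf S}{\sqrt n}-s\Big|<\delta\Big)<0 .$$
\end{theorem}

Thus the local statistics of a conditioned diagram, averaged over position, are those of the measures $\mu_{F^t,u}$.

The closest results concern continuous log-gases. Lebl\'e and Serfaty \cite{LS} proved a large deviation principle for their local statistics, and the Gibbs equations for the limit process were established in \cite{DHLM}. Uniqueness was proved in \cite{EHL} for minimizers of the free energy and in \cite{As} for the Gibbs equations. Those proofs treat the pure logarithmic interaction and use its convexity in the positions of the particles. For Young diagrams, Aggarwal and Elboim \cite{AE} found the asymptotics of $\log\max\dim\lambda$ at order $\sqrt n$, which corresponds to $\beta=\infty$.

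A general interaction $f$ destroys convexity, monotonicity and the determinantal structure. One-dimensionality alone does not give uniqueness either. The heights interact with strength $|x-y|^{-2}$, and at this rate of decay the Ising chain has a phase transition \cite{FS}.

\paragraph{Plan of the proof and organization of the paper}
In Section \ref{poiss} we let the size of the diagram vary. In Section \ref{local} we show that local limits of the resulting measure, tilted by $e^{S_F}$, are Gibbs measures. In Section \ref{depoiss} we return to a fixed size and deduce Theorems \ref{main} and \ref{cond} from Theorem \ref{unique}.

Theorem \ref{unique} is proved in Section \ref{uniq}, independently of the earlier sections. We extend the height difference of two samples to a free field on a planar graph. Its level sets give long intervals on which the samples can be exchanged at a bounded cost, because $f$ is felt only at the two endpoints. This adapts Sheffield's cluster swapping \cite{Sh} and uses Lupu's free field on a metric graph \cite{Lu,LW}. A two-dimensional extension of a long-range chain is also used by Garban \cite{Ga}. The one obstruction to the exchange is removed by an energy--entropy argument of the kind due to Thouless \cite{Th,SS}.

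In Section \ref{sine} we express $\Lambda$ for $\beta=2$ through the sine process.

\section{Poissonization}\label{poiss}

Fix $n\ge2$. For $\lambda\in\Y$ we write $m=|\lambda|$, and we keep the scaling by $\sqrt n$ in $S_F$ for all $m$. Put
$$w(\lambda)=e^{-n/2}n^{m/2}\,\frac{\dim\lambda}{m!}.$$
Then $w^2$ is the poissonized Plancherel measure, and $w(\lambda)^2\le\Pl^{(m)}(\lambda)$. Define
$$Z_n(F)=\sum_{\lambda\in\Y_n}w(\lambda)^\beta e^{S_F(\lambda)},\qquad
\widetilde Z_n(F)=\sum_{\lambda\in\Y}w(\lambda)^\beta\exp\Big(S_F(\lambda)-\frac{|m-n|}{\log n}\Big).$$
Let $\widetilde\PP_{n,F}$ be the probability measure proportional to the terms of $\widetilde Z_n(F)$. The penalty keeps $m$ close to $n$ and is too weak to affect local rearrangements.

\begin{proposition}\label{poissmain}
Let $F_n\to F$ uniformly, where $F_n,F$ are patterns of a common length. Then $\mu_{F,u}$ exists for almost every $u\in(-2,2)$, and for every pattern $G$
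$$\lim_{n\to\infty}n^{-1/2}\,\widetilde\E_{n,F_n}S_G=\Gamma(F,G).$$
\end{proposition}

We first collect some estimates. In Sections \ref{poiss}--\ref{depoiss}, constants may depend on $\beta$ and on bounds for the lengths and uniform norms of the patterns. Recall that $|\Y_m|\le e^{C\sqrt m}$. A diagram has at most $\sqrt{2m}$ corners, so $|S_F(\lambda)|\le C\sqrt{m+1}$. For $m\ge1$ set
$$H(t)=\int_{-\infty}^t\big(c_{\lfloor s\rfloor}(\lambda)-\rho(s/\sqrt m)\big)\,ds,\qquad
\mathcal E(z)=\sum_{y\in\Z\setminus\{z\}}\Big(\frac{H(y)-H(z)}{y-z}\Big)^2 .$$
The function $H$ is $1$-Lipschitz and compactly supported, and $-2H$ is the deviation of the boundary of $\lambda$ from the limit shape.

The formula of Vershik and Kerov (\cite{VK}; see \cite[formula (2)]{Bu}) writes $-\log\Pl^{(m)}(\lambda)$ as a sum of three nonnegative terms, up to an error $o(\sqrt m)$ independent of $\lambda$. One term is a positive multiple of the integral below. Hence
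\begin{equation}\label{VK}
\iint_{\R^2}\Big(\frac{H(s)-H(t)}{s-t}\Big)^2ds\,dt\le C\big(\sqrt m-\log\Pl^{(m)}(\lambda)\big).
\end{equation}
Call $\lambda$ \emph{regular} if $|m-n|\le K\sqrt n\log n$ and $\Pl^{(m)}(\lambda)\ge e^{-K\sqrt n}$, where $K$ is a large constant.

\begin{lemma}\label{reg}
If $K$ is large enough, then $\widetilde\E_{n,F}[\sqrt{m+1};\ \lambda\text{ not regular}]\to0$. For large $n$ there is an integer $M\in[3\sqrt n,C\sqrt n]$ such that every regular $\lambda$ has fewer than $M$ rows and columns and satisfies
$$\sum_{|z|\le M}\mathcal E(z)\le C\sqrt n,\qquad \max|H|\le Cn^{1/3}.$$
\end{lemma}

\begin{proof}
Some diagram has $\Pl^{(n)}(\lambda)\ge1/|\Y_n|$, so $\widetilde Z_n(F)\ge e^{-C\sqrt n}$. Diagrams of size $m$ contribute at most $\exp(C\sqrt{m+1}-|m-n|/\log n)$ to $\widetilde Z_n(F)$. For those with $\Pl^{(m)}(\lambda)<e^{-K\sqrt n}$ there is a further factor $e^{-\beta K\sqrt n/2}$. This gives the first claim.

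By Schensted's theorem and a union bound over increasing subsequences,
$$\Pl^{(m)}(\lambda_1\ge M)\le\binom mM\frac1{M!}\le\Big(\frac{e^2m}{M^2}\Big)^M .$$
This is less than $e^{-K\sqrt n}$ when $M/\sqrt n$ is a large constant. The same holds for the first column. Thus $H$ vanishes outside $[-M,M]$.

The bound for $\mathcal E$ follows from (\ref{VK}) and the Lipschitz property. If $\max|H|=a$, then $|H|\ge a/2$ on an interval of length $a$. Pairing this interval with $[2M,3M]$ in (\ref{VK}) gives $a^3/M\le C\sqrt n$.
\end{proof}

Any finite permutation $c'$ of $c=c(\lambda)$ is the descent sequence of a diagram $\lambda'$, and $|\lambda'|-|\lambda|=\sum_xx(c_x'-c_x)$. If both diagrams have at most $M$ rows, the Frobenius dimension formula gives
\begin{equation}\label{frob}
\log\frac{w(\lambda')}{w(\lambda)}=\sum_{-M\le x<y}(c'_xc'_y-c_xc_y)\log(y-x)-\sum_{x\ge-M}(c'_x-c_x)\log\frac{(x+M)!}{n^{x/2}} .
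\end{equation}
Finally, $-\rho'$ is the arcsine density on $[-2,2]$, whose logarithmic potential vanishes there. Integration by parts gives
\begin{equation}\label{equil}
\mathrm{p.v.}\int_{-M}^\infty\frac{\rho(t/\sqrt m)}{z-t}\,dt=\log\frac{z+M}{\sqrt m},\qquad|z|<2\sqrt m .
\end{equation}

\section{Local limits of the poissonized measure}\label{local}

We prove Proposition \ref{poissmain}, assuming Theorem \ref{unique}. Sample $\lambda$ from $\widetilde\PP_{n,F_n}$ and, independently, a uniform integer $z\in[-2\sqrt n,2\sqrt n]$. Take a subsequential limit of the law of $\big(z/\sqrt n,(c_{z+i}(\lambda))_{i\in\Z}\big)$. It has the form $\frac14du\,\mu_u(dc)$, and $\mu_u$ is stationary for almost every $u$. By Lemma \ref{reg} we may disregard diagrams that are not regular.

\paragraph{Admissibility.}
For fixed $x$, the increment $H(z+x+1)-H(z+1)$ differs by $o(1)$ from the height $h_x$ of the shifted sequence, taken with density $\rho(z/\sqrt n)$. Lemma \ref{reg} and Fatou's lemma give
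$$\int_{-2}^2\sum_{x\ge1}x^{-2}\,\E_{\mu_u}h_x^2\,du<\infty .$$
By the Cauchy--Schwarz inequality, $\mu_u$ is admissible of density $\rho(u)$ for almost every $u$.

\paragraph{The Gibbs property.}
Fix $I,a,a'$ as in (\ref{gibbs}) and put $A=\sum_{x\in I}x(a'_x-a_x)$. Let $|z|\le(2-\eta)\sqrt n$ with $\eta>0$ fixed. Suppose that $\lambda$ carries the word $a$ on $z+I$, and replace it by $a'$.

In (\ref{frob}), separate the pairs with both points in $[z-R,z+R]$. For fixed large $R$ and $n\to\infty$, all the other terms add up to
\begin{equation}\label{far}
A\Big(\sum_{y\ge-M,\ |y-z|>R}\frac{c_y}{z-y}-\log\frac{z+M}{\sqrt n}\Big)+O(R^{-1})+o(1).
\end{equation}
Write $c_y=\int_y^{y+1}\rho(t/\sqrt m)\,dt+H(y+1)-H(y)$. By (\ref{equil}), the integrals cancel the logarithm up to $O(R^{-1})+o(1)$. Summation by parts bounds the contribution of $H$ by a constant times
$$\frac{|H(z+R+1)-H(z)|+|H(z-R)-H(z)|}{R}+\sum_{|y-z|>R}\frac{|H(y)-H(z)|}{(y-z)^2}.$$
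The sum is at most $C(\mathcal E(z)/R)^{1/2}$. Since $H$ is Lipschitz, the first term is at most $C(\mathcal E(z)/R)^{1/3}+C/R$. So (\ref{far}) is $O(R^{-1/6})+o(1)$ whenever $\mathcal E(z)\le\sqrt R$. By Lemma \ref{reg}, this condition fails with probability $O(R^{-1/2})$.

Let $\Delta$ be the logarithm of the ratio of the $\widetilde\PP_{n,F_n}$-probabilities after and before the replacement. The penalty changes by at most $|A|/\log n$. Hence $\Delta$ differs from the expression (\ref{D}), truncated at $R$ and taken with $f=F(z/\sqrt n;\cdot)$, by an amount that tends to zero in probability as $n\to\infty$ and then $R\to\infty$.

For finite $n$, identity (\ref{gibbs}) holds exactly with $\Delta$ in place of $D$. Apply it to a continuous function $\Phi(u,c)\ge0$ and pass to the limit. By Fatou's lemma the limit law satisfies (\ref{gibbs}) with $\le$ in place of $=$. This is an inequality between measures, so it extends to measurable $\Phi$. Exchanging $a$ and $a'$ and using $D(c',c)=-D(c,c')$ gives the reverse inequality. There are countably many triples $I,a,a'$, so $\mu_u$ is a Gibbs measure for $(\beta,F(u;\cdot),\rho(u))$ for almost every $u$.

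\paragraph{Conclusion.}
By Theorem \ref{unique}, the limit does not depend on the subsequence. A regular diagram has $O(n^{1/3})$ particles to the right of $2\sqrt n$ and $O(n^{1/3})$ holes to the left of $-2\sqrt n$. So the terms of $S_G$ with $|i|>2\sqrt n$ contribute $O(n^{1/3})$, and Proposition \ref{poissmain} follows. \qed

\section{Depoissonization}\label{depoiss}

\begin{proposition}\label{dep}
For every pattern $F$,
$$0\le\log\widetilde Z_n(F)-\log Z_n(F)\le Cn^{1/3}\log^2n .$$
\end{proposition}

\begin{proof}
The first inequality is clear. For the second, we turn each regular $\lambda$ into a diagram with $n$ cells by $O(\log n)$ moves. Each move takes a particle to a hole within $[-\sqrt n,\sqrt n]$. Throughout, the number of particles in any interval stays within $O(n^{1/3})$ of the integral of $\rho(t/\sqrt m)$ over it, where $m$ is the original size.

First move particles from $[\sqrt n/2,\sqrt n]$ to holes in $[-\sqrt n,-\sqrt n/2]$ until the size is at most $n-\sqrt n$. The number of missing cells is then a sum of $O(\log n)$ integers $j\in[\sqrt n/4,\sqrt n]$. Since $\rho$ is strictly decreasing, $[-\sqrt n,0]$ contains more particles than its translate by such a $j$. So one of its particles can be moved by exactly $j$ to the right. Do this for each $j$ in turn.

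By (\ref{frob}), a move from $x$ to $y$ changes $\log w$ by
$$\sum_{v\ge-M,\ v\ne x,y}c_v\log\frac{|y-v|}{|x-v|}-\log\frac{(y+M)!}{(x+M)!}+(y-x)\log\sqrt n .$$
Summation by parts replaces the sum by the integral against $\rho(v/\sqrt m)\,dv$, with error $O(n^{1/3}\log n)$. The resulting expression is $O(\log n)$, by Stirling's formula and by (\ref{equil}) integrated from $x$ to $y$. A move changes $S_F$ by $O(1)$.

Our map therefore changes $w^\beta e^{S_F}$ by a factor $\exp O(n^{1/3}\log^2n)$, and it is at most $\exp O(\log^2n)$-to-one. For large $n$, regular diagrams carry at least half of $\widetilde Z_n(F)$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{cond}]
We have $\E_{\Pl_\beta^{(n)}}e^{S_F}=Z_n(F)/Z_n(0)$ and
$$\log\widetilde Z_n(F+tG)-\log\widetilde Z_n(F)=\int_0^t\widetilde\E_{n,F+\tau G}S_G\,d\tau .$$
The integrand is $O(\sqrt n)$ by Lemma \ref{reg}. Propositions \ref{poissmain} and \ref{dep} show that $\Lambda$ exists and that
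$$\Lambda(F+tG)-\Lambda(F)=\int_0^t\Gamma(F+\tau G,G)\,d\tau .$$
Proposition \ref{poissmain} gives convergence along every sequence $\tau_n\to\tau$, so $\Gamma(F+\tau G,G)$ is continuous in $\tau$. This proves (\ref{Gamma}).

A finite convex function on $\R^d$ with partial derivatives everywhere is continuously differentiable, which is statement 1. Statement 2 is the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, which applies whenever the limit $\Lambda(t)$ is finite and differentiable on $\R^d$.

For statement 3 it suffices, by Legendre duality \cite[Theorem 26.5]{Ro}, to show that $\Lambda(t)$ is strictly convex. Suppose that $\Lambda$ is affine on the segment between $F=F^t$ and $F'=F^{t'}$, where $t\ne t'$. A differentiable convex function has a constant gradient along such a segment. Applying this in the span of $F,F',G$ gives $\Gamma(F,G)=\Gamma(F',G)$ for every pattern $G$.

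Patterns, together with $1$ and $c_1$, span the functions of $c_1,\dots,c_r$. Hence $\mu_{F,u}=\mu_{F',u}$ for almost every $u$. This measure charges every word, by Lemma \ref{words} below. Comparing (\ref{gibbs}) for $F$ and $F'$, we find that $S_{F-F'}$ does not change under finite permutations of the descents. Such permutations connect any two diagrams, so $S_{F-F'}$ is constant on $\Y$, contrary to the assumption.

It remains to treat the conditioning. Let $\Lambda_G^*(s,y)$ be the rate function of $(\mathbf S,S_G)/\sqrt n$. For $s=\nabla\Lambda(t)$ we have
$$\Lambda^*_G(s,y)\ge t\cdot s-\Lambda(t)=\Lambda^*(s).$$
Equality means that $(s,y)$ is a subgradient of $(t',\tau)\mapsto\Lambda(F^{t'}+\tau G)$ at $(t,0)$, that is, $y=\Gamma(F^t,G)$. The rate function is good, so the limit in Theorem \ref{cond} is at most
$$\Lambda^*(s)-\inf\big\{\Lambda^*_G(s,y):|y-\Gamma(F^t,G)|\ge\varepsilon\big\}<0 .$$
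\end{proof}

\section{Proof of the uniqueness theorem}\label{uniq}

Let $\mu^1,\mu^2$ be Gibbs measures for $(\beta,f,\rho)$, with $\beta,\rho$ as in Theorem \ref{unique}. Let $\omega=(c^1,c^2)$ have law $\mu^1\otimes\mu^2$, and let $g_x=h^1_x-h^2_x$ be the difference of the heights. It is integer valued, with $g_0=0$ and $|g_x-g_{x-1}|\le1$. Almost surely,
\begin{equation}\label{g}
g_x=o(|x|),\qquad\sum_{x\ne0}|g_x|/x^2<\infty .
\end{equation}

\paragraph{Plan of the proof}
We first show that no level of $g$ can be singled out in a translation invariant way. For each level $k$ we then construct a random noncrossing partition of $\{x:g_x\ne k\}$. The two samples can be exchanged on any interval that this partition separates from its complement. An infinite block would single out a level, so all blocks are finite and there are arbitrarily long intervals of this kind.

\subsection{There is no distinguished level}

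\begin{lemma}\label{words}
Under a Gibbs measure, every finite word has positive frequency almost surely.
\end{lemma}

\begin{proof}
Let $E$ be the event that a word $\mathbf v$ has frequency zero. By the ergodic theorem, the probability that $E$ holds and $\mathbf v$ starts at site $1$ is zero. Suppose that $\PP(E)>0$. As $0<\rho<1$, with positive probability on $E$ a long interval $[1,N]$ contains enough particles and holes to be rearranged so that it starts with $\mathbf v$. Rearrangements preserve $E$, so (\ref{gibbs}) gives a contradiction.
\end{proof}

\begin{proposition}\label{deloc}
Let $\omega$ be defined on a probability space with an invertible measure-preserving map $T$ such that $\omega_x\circ T=\omega_{x+1}$. Let $\kappa$ be a random variable with values in $\Z\cup\{\pm\infty\}$ such that $\kappa\circ T=\kappa-g_1$. Then $\kappa$ is almost surely infinite.
\end{proposition}

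\begin{proof}
The hypothesis on $\beta,\rho$ gives integers $q\ge1$ and $0\le p\le q$ with
$$\delta:=p-q\rho\ne0,\qquad\beta\delta^2<2 .$$
Indeed, take $p=\lfloor q\rho\rfloor$, with the fractional part of $q\rho$ equal to $1/b$ in the rational case and small in the irrational case. Fix a word $\mathbf v$ of length $q$ with $p$ particles. Call $x$ \emph{marked} if $c^1$ carries $\mathbf v$ on $(x,x+q]$.

\emph{Two rearrangements.} Let $L$ be large, and let $x\in[L,2L]$ and $y\in[3L,4L]$ be marked. On $(x,y+q]$ the sequence $c=c^1$ reads $\mathbf v\,\mathbf b\,\mathbf v$ for some word $\mathbf b$. Let $\theta^+_{xy}$ replace this by $\mathbf v\,\mathbf v\,\mathbf b$, and let $\theta^-_{xy}$ replace it by $\mathbf b\,\mathbf v\,\mathbf v$. Both leave $c^2$ unchanged. They preserve $g_i$ for $i\le x$ and for $i\ge y+q$. For $x+q\le i\le y$ they replace $g_i$ by $g_i+\eta_i^\pm$, where
$$\eta^+_i=p-\sum_{i-q<j\le i}c_j,\qquad\eta^-_i=\sum_{i<j\le i+q}c_j-p .$$
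The sequences $\eta^\pm$ are bounded and stationary, with ergodic averages $\pm\delta$. Put also $\eta^0=0$.

\emph{Their cost.} Write $D^\pm=D(c,\theta^\pm_{xy}c)$, $B=(x+q,y]$ and $V=\Z\setminus(x,y+q]$. The word $\mathbf b$ is translated rigidly, so $f$ contributes $O(1)$ to $D^\pm$. Expanding the logarithms gives
\begin{align*}
\frac{D^++D^-}\beta={}&-2p^2\log L-q^2\sum_{i\in B,\,j\in V}\frac{c_ic_j}{(i-j)^2}
+pq\sum_{i\in B}c_i\Big(\frac1{i-x}+\frac1{y+1-i}\Big)\\
&+pq\sum_{j\in V}c_j\Big(\frac1{x+1-j}-\frac1{y-j}\Big)+O(1).
\end{align*}
The four terms come, in order, from the interaction between the two copies of $\mathbf v$, between $\mathbf b$ and $V$, between the copies and $\mathbf b$, and between the copies and $V$.

Now sum by parts and use $\E|h_j|=o(j)$; in the double sum, sum over $j$ first. The three sums equal $2\rho^2\log L$, $2\rho\log L$ and $2\rho\log L$, with errors $o(\log L)$ in $L^1$, uniformly in $x,y$. So the main term of $D^++D^-$ is $-2\beta\delta^2\log L$. Fix $\gamma\in(\beta\delta^2,2)$. Since $e^{D^+}+e^{D^-}\ge e^{(D^++D^-)/2}$, we obtain
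\begin{equation}\label{cost}
\max_{x,y}\ \PP\big(x,y\text{ marked},\ e^{D^+}+e^{D^-}<L^{-\gamma}\big)\to0\qquad(L\to\infty).
\end{equation}

\emph{Detecting the rearrangement.} Suppose that the invariant event $E=\{\kappa\text{ finite}\}$ has positive probability. On $E$ the sequence $g_i-\kappa=-\kappa\circ T^i$ is stationary. Let $\chi(t)=\max(-K,\min(t,K))$. For $\alpha\in\{-1,0,1\}$ let $m_\alpha$ be the ergodic average of $\chi(g_i-\kappa+\eta_i^\alpha)$.

By dominated convergence for conditional expectations, $m_\alpha-m_0\to\alpha\delta$ almost surely on $E$ as $K\to\infty$. So we can fix $K$ and $\tau\in\R$ such that the invariant event
$$E'=E\cap\big\{|m_\alpha-\tau-\alpha\delta|<|\delta|/2\text{ for all }\alpha\big\}$$
has positive probability.

Given integers $\ell\ge1$ and $k$, call $x$ \emph{$(\ell,k)$-good} if it is marked and
\begin{equation}\label{good}
\Big|\frac1{|I|}\sum_{i\in I}\chi(g_i-k+\eta^\alpha_i)-\tau-\alpha\delta\Big|<\frac{|\delta|}2
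\end{equation}
for all $\alpha$ and all intervals $I$ with $|I|\ge\ell$ that end at $x$ or begin at $x+q$. For fixed $\ell,k$ this is a property of $\omega$ alone.

On $E'$ the set of $(\ell,\kappa)$-good sites is stationary. By the ergodic theorem it increases to the set of marked sites as $\ell\to\infty$. By Lemma \ref{words} we can therefore fix $\ell$, and then $k$, so that with positive probability $\kappa=k$ and this set has positive density. Let $E_{xy}$ be the set of $\omega$ for which $x$ and $y$ are both $(\ell,k)$-good. By Fatou's lemma,
\begin{equation}\label{many}
\liminf_{L\to\infty}L^{-2}\sum_{x\in[L,2L]}\sum_{y\in[3L,4L]}\PP(E_{xy})>0 .
\end{equation}

Fix $\alpha=\pm1$, and suppose that one configuration lies both in $\theta^\alpha_{xy}E_{xy}$ and in $\theta^\alpha_{x'y'}E_{x'y'}$. If $x'\ge x+q+\ell$, consider its average of $\chi(g_i-k)$ over $[x+q,x']$. By (\ref{good}) for the first preimage, this average is at distance less than $|\delta|/2$ from $\tau+\alpha\delta$. By (\ref{good}) for the second, it is at distance less than $|\delta|/2$ from $\tau$. This is impossible. The interval $[y+q,y']$ excludes $y'\ge y+q+\ell$ in the same way.

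So every configuration lies in at most $(q+\ell)^2$ of the sets $\theta^\alpha_{xy}E_{xy}$. Each $\theta_{xy}^\alpha$ is injective, and (\ref{gibbs}) gives
$$\sum_{x,y}\E\big[e^{D^+}+e^{D^-};E_{xy}\big]=\sum_{\alpha=\pm1}\sum_{x,y}\PP(\theta^\alpha_{xy}E_{xy})\le2(q+\ell)^2 .$$
By (\ref{cost}) and (\ref{many}), the left side is at least a positive constant times $L^{2-\gamma}$. This is a contradiction for large $L$.
\end{proof}

\subsection{The free field on a planar network}

A \emph{network} is a finite graph with conductances $C_e>0$ and a set of distinguished vertices, the \emph{nodes}, that meets every component. Given values $g$ at the nodes, the minimum of $\sum_eC_e(\nabla_e\varphi)^2$ over all extensions $\varphi$ equals $\sum_{x<y}C_{xy}(g_x-g_y)^2$.

The effective conductance $C_{xy}$ is a sum over the edges $e$ at $x$. The term for $e$ is $C_e$ times the probability that the random walk from the other end of $e$ first meets the nodes at $y$. In particular, $C_{xy}$ can only decrease if further vertices or points of edges are declared to be nodes. Put
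$$W(g)=\exp\Big(-\frac12\sum_{x<y}C_{xy}(g_x-g_y)^2\Big).$$

The \emph{free field} with values $g$ at the nodes has density proportional to $\exp(-\frac12\sum_eC_e(\nabla_e\varphi)^2)$ at the other vertices. It is extended to each edge by an independent Brownian bridge of duration $1/C_e$. Denote its law by $Q_g$. The connected components of $\{\varphi\ne k\}$ are the \emph{$k$-clusters}.

We use the strong Markov property of this field \cite{Lu,LW} in the following form. Condition on the $k$-clusters of a given set of nodes. Then the rest of the field is a free field on the remaining network, in which the boundary points of these clusters are additional nodes with value $k$. The next lemma is a version of the reflection principle of those papers.

\begin{lemma}\label{reflect}
Let $I$ be a set of nodes. Let $g^I$ equal $2k-g$ on $I$ and $g$ at the other nodes. Let $\mathcal S$ be the event that no $k$-cluster contains both a node of $I$ and a node outside $I$.
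\begin{enumerate}
\item If an event $\mathcal A$ depends only on which nodes lie in a common $k$-cluster, then
$$Q_g(\mathcal A\cap\mathcal S)=\exp\Big(-2\sum_{x\in I,\,y\notin I}C_{xy}(g_x-k)(g_y-k)\Big)\,Q_{g^I}(\mathcal A\cap\mathcal S).$$
\item Split the nodes outside $I$ into two sets $V,V'$. The $Q_g$-probability that some $k$-cluster joins $I$ to $V'$, while none joins $I$ to $V$, is at most
$$4\sum_{x\in I,\,y\in V'}C_{xy}|g_x-k|\,|g_y-k| .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Record the values at the vertices and the set of edges on which $\varphi$ takes the value $k$. Under $W(g)Q_g$ the density of these data is a product of edge weights, up to a constant independent of $g$. Let $s,t$ be the values of $\varphi-k$ at the ends of $e$. By the reflection principle for the Brownian bridge, the weight of $e$ is $e^{-C_e(|s|+|t|)^2/2}$ if $\varphi$ takes the value $k$ on $e$. Otherwise it is
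$$\one_{\{st>0\}}\big(e^{-C_e(|s|-|t|)^2/2}-e^{-C_e(|s|+|t|)^2/2}\big).$$
On $\mathcal S$, change the sign of $\varphi-k$ on all clusters that meet $I$. This preserves the weights and the clusters, and it turns $g$ into $g^I$. The exponential in statement 1 is $W(g^I)/W(g)$, so that statement follows.

If $g\ge k$ at all nodes, then $Q_{g^I}(\mathcal S)=1$, and statement 1 gives
\begin{equation}\label{pos}
1-Q_g(\mathcal S)\le2\sum_{x\in I,\,y\notin I}C_{xy}(g_x-k)(g_y-k).
\end{equation}
For statement 2, first consider a connecting cluster on which $\varphi>k$. Condition on the clusters of the nodes in $V$ and of all nodes with $g<k$. The connecting cluster is not among these. In the remaining network all node values are at least $k$, and those above $k$ lie in $I\cup V'$. The effective conductances have not increased, so (\ref{pos}) gives half of the stated bound. The case $\varphi<k$ is symmetric.
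\end{proof}

For integers with $|x-y|\ge2$ put
$$J(x-y)=\int_x^{x+1}\!\!\int_y^{y+1}\frac{ds\,dt}{(s-t)^2}=2\log|x-y|-\log|x-y+1|-\log|x-y-1| .$$

\begin{lemma}\label{network}
Let $\Sigma_x=[x,x+1)$ for $0<x<N$, and let $\Sigma_0=(-\infty,1)$, $\Sigma_N=[N,\infty)$. There is a network drawn without crossings in a half-plane, meeting the boundary line exactly in the nodes $0,\dots,N$ in this order, such that
$$C_{xy}=\big(1+O(1/N)\big)\,\frac\beta2\iint_{\Sigma_x\times\Sigma_y}\frac{ds\,dt}{(s-t)^2}$$
uniformly over $0<x<N$ and $|x-y|\ge2$.
\end{lemma}

\begin{proof}
Take the lattice $\Z\times\Z_{\ge0}$ without the edges of the bottom row, with all conductances equal to $\pi\beta/2$. For a large integer $j$, identify the vertices $(s,0)$ with $s/j\in\Sigma_x$ to form the node $x$. The simple random walk from $(s,1)$ first meets the bottom row at $(t,0)$ with probability $(1+o(1))/(\pi(s-t)^2)$ as $|s-t|\to\infty$ \cite[Section 8.1]{LL}. So $C_{xy}$ tends to the stated integral as $j\to\infty$. Fix a large $j$ and restrict the graph to a large box. This changes the hitting probabilities arbitrarily little, because the walk meets the bottom row almost surely.
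\end{proof}

\subsection{Exchanging the two samples}

A partition $\pi$ of a subset of $\Z$ is \emph{noncrossing} if there are no $x<y<x'<y'$ with $x,x'$ in one block and $y,y'$ in another. An interval $[a,b]$ is a \emph{cut} of $\pi$ if $a$ and $b$ lie in no block and no block meets both $(a,b)$ and its complement. For $a\le0\le b$ let $\sigma_{ab}\omega$ be obtained by exchanging $c^1$ and $c^2$ on $(a,b]$.

\begin{proposition}\label{part}
There is a joint law of $\omega$ and of noncrossing partitions $\pi_k$ of the sets $\{x:g_x\ne k\}$, $k\in\Z$, with the following properties.
\begin{enumerate}
\item The law is invariant under the map $T$ that shifts $\omega$ and replaces $\pi_k$ by the translate $\pi_{k+g_1}-1$.
\item Adjacent sites with $g\ne k$ lie in one block of $\pi_k$. On each block $g-k$ has a constant sign, called the sign of the block. A positive block of $\pi_k$ is contained in a block of $\pi_{k-1}$, and a negative one in a block of $\pi_{k+1}$.
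\item There is a constant $C_f$, depending only on $f$, such that
\begin{equation}\label{swap}
\E\big[\Phi(\sigma_{ab}\omega,\pi_k);\ [a,b]\text{ is a cut of }\pi_k\big]\le C_f\,\E\big[\Phi(\omega,\pi_{-k});\ [a,b]\text{ is a cut of }\pi_{-k}\big]
\end{equation}
for all $a\le0\le b$, all $k$ and all measurable $\Phi\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X$ be uniform on $\{-N,\dots,0\}$ and independent of $\omega$. Label the nodes in Lemma \ref{network} by $X,\dots,X+N$, and sample the free field with values $g_x$ at the nodes. Join two sites of $\{g\ne k\}$ if they are adjacent or are nodes in one $k$-cluster. Let $\pi_k$ be the partition generated by these connections. It is noncrossing by planarity, and property 2 holds.

Denote the law of $(\omega,(\pi_k))$ by $\PP_N$. It differs from its image under $T$ by $O(1/N)$ in total variation. View partitions as subsets of $\Z^2$, and take a subsequential limit in the product topology. The limit partitions are noncrossing and have properties 1 and 2.

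To prove property 3, fix $a,b,k$. By Lemma \ref{network} and (\ref{g}), for each $x\in(a,b)$ we have
\begin{equation}\label{conv}
\sum_{\text{nodes }y\notin[a,b]}C_{xy}(g_y-k)\ \longrightarrow\ \frac\beta2\sum_{y\notin[a,b]}J(x-y)(g_y-k)
\end{equation}
in probability as $N\to\infty$. The two extreme nodes are negligible here, since each contributes $O(|g_y-k|/|y|)$. The same convergence holds with $|g_y-k|$ in place of $g_y-k$ and with the sums restricted to $|y|>R$.

\emph{The cost of an exchange.} Let $g_a=g_b=k$. Then $\sigma_{ab}$ preserves the number of particles of each sample on $(a,b]$. It changes $g$ into $g^I-2k$, where $I=(a,b)$, so the level $k$ becomes the level $-k$. Let $D_{ab}$ be the sum of the quantities (\ref{D}) for the two samples.

The terms with $f$ cancel between the samples, except for at most $2r$ windows at the ends of the interval. The logarithmic terms cancel too, except for pairs with one point inside and one outside. These give
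$$-\beta\sum_{x\in(a,b],\,y\notin(a,b]}(c^1_x-c^2_x)(c^1_y-c^2_y)\log|x-y| .$$
Summing by parts in both variables and using (\ref{g}), we get
\begin{equation}\label{Dab}
\Big|D_{ab}+\beta\sum_{x\in I,\,y\notin[a,b]}J(x-y)(g_x-k)(g_y-k)\Big|\le8r\max|f| .
\end{equation}
Put $C_f=2\exp(8r\max|f|)$. By (\ref{conv}) and (\ref{Dab}), the exponential in Lemma \ref{reflect}(1) is at most $C_fe^{D_{ab}}$, outside an event of probability $o(1)$.

Let $\Cut_k$ be the event that $[a,b]$ is a cut of $\pi_k$. If $X<a$ and $b<X+N$, it equals $\{g_a=g_b=k\}\cap\mathcal S$. Let $0\le\Phi\le1$ depend on finitely many coordinates. Apply Lemma \ref{reflect}(1) conditionally on $\omega$ and $X$, and then apply (\ref{gibbs}) to both samples. This gives
\begin{equation}\label{swapN}
\E_N\big[\Phi(\sigma_{ab}\omega,\pi_k);\Cut_k\big]\le C_f\,\E_N\big[\Phi(\omega,\pi_{-k});\Cut_{-k}\big]+o(1).
\end{equation}

\emph{Passage to the limit.} Let $\Cut_k^R$ be the event that $g_a=g_b=k$ and that no block of $\pi_k$ meets both $I$ and $[-R,R]\setminus I$. It depends on finitely many coordinates and decreases to $\Cut_k$ as $R\to\infty$. On $\Cut^R_k\setminus\Cut_k$, some cluster joins $I$ to a node outside $[-R,R]$, while none joins $I$ to the other nodes in $[-R,R]$. By Lemma \ref{reflect}(2), the remark after (\ref{conv}), and (\ref{g}),
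$$\lim_{R\to\infty}\limsup_{N\to\infty}\PP_N(\Cut_k^R\setminus\Cut_k)=0 .$$
The same holds for $-k$. So (\ref{swapN}) passes to the limit and gives (\ref{swap}) for these $\Phi$. As an inequality between finite measures, it extends to all measurable $\Phi\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{unique}}

\paragraph{Infinite blocks are unbounded in both directions.}
Since $\pi_k$ is noncrossing, at most one of its blocks is unbounded to the right. If that block has a least element $x$, then $g_{x-1}=k$. The set of all such least elements, over all $k$, is stationary, and $x\mapsto g_{x-1}$ is injective on it. As $g_x=o(|x|)$, this set has density zero, so it is almost surely empty. The same argument applies to the left. In particular, each $\pi_k$ has at most one infinite block.

\paragraph{There are no infinite blocks.}
Let $B_k$ be the event that $\pi_k$ has an infinite positive block, and let $\kappa=\sup\{k:B_k\text{ holds}\}$. Then $B_k\subset B_{k-1}$ and $\kappa\circ T=\kappa-g_1$. By Proposition \ref{deloc}, $\kappa=\pm\infty$ almost surely.

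We exclude $\kappa=+\infty$. Let $k>0$. On $B_k$ the site $0$ is not in the infinite block, because $g_0<k$. So it lies between two consecutive elements $a-1$ and $b+1$ of that block. Then $[a,b]$ is a cut of $\pi_k$, and it is determined by $\pi_k$. The exchange $\sigma_{ab}$ does not alter the sign of the block. Summing (\ref{swap}) over $a,b$ gives
$$\PP(B_k)\le C_f\,\PP(\pi_{-k}\text{ has an infinite positive block not containing }0).$$

The right side tends to zero as $k\to\infty$. Indeed, suppose that $x$ lies in an infinite positive block of some $\pi_j$. Once $-k$ is below $j$ and below the minimum of $g$ between $0$ and $x$, property 2 puts $0$ in the infinite block of $\pi_{-k}$. Hence $\kappa=-\infty$ almost surely, and there are no infinite positive blocks. Negative blocks are treated in the same way.

\paragraph{There are arbitrarily long cuts.}
We claim that for every $L$ some cut of $\pi_0$ contains $[-L,L]$. Suppose first that a block has points on both sides of $[-L,L]$ and none inside. Then the sites strictly between its two consecutive elements around $[-L,L]$ form such a cut.

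Otherwise, take the union of $[-L,L]$ and the convex hulls of the finitely many blocks that meet it. This is a finite interval. Since $\pi_0$ is noncrossing, the interval contains every block that it meets. If $g\ne0$ at an endpoint, then $g=0$ at the next site outside, and we add that site. The result is a cut.

\paragraph{Conclusion.}
Let $\psi$ be a function of finitely many coordinates, with translates $\psi_i$. Put
$$A_{ab}=\frac1{b-a}\sum_{a<i\le b}\big(\psi_i(c^1)-\psi_i(c^2)\big),\qquad A_\infty=\limsup_{b\to\infty}A_{0b}.$$
Fix $\varepsilon>0$. Let $E_L$ be the set of $\omega$ such that $|A_{ab}-A_\infty|>\varepsilon$ for some $a\le-L$ and $b\ge L$. By the ergodic theorem, $\PP(E_L)\to0$.

Let $[a,b]$ be the first cut of $\pi_0$ containing $[-L,L]$, in a fixed enumeration of intervals. It is determined by $\pi_0$. The exchange $\sigma_{ab}$ preserves $A_\infty$ and replaces $A_{ab}$ by $-A_{ab}+O(1/L)$. So if $L$ is large, $|A_\infty|>2\varepsilon$ and $\omega\notin E_L$, then $\sigma_{ab}\omega\in E_L$. Summing (\ref{swap}) with $k=0$ over $a,b$ gives
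$$\PP(|A_\infty|>2\varepsilon)\le(1+C_f)\,\PP(E_L)\to0 .$$
Thus the ergodic averages of $\psi$ along $c^1$ and $c^2$ agree almost surely. They are independent, so both equal one constant. As $\psi$ is arbitrary, $\mu^1=\mu^2$ and this measure is ergodic. \qed

\section{The Plancherel measure and the sine process}\label{sine}

For $\beta=2$ the function $\Lambda$ can be computed from finite determinants. Let $\E_u$ denote expectation for the determinantal process on $\Z$ with kernel $\sin(\pi\rho(u)(x-y))/(\pi(x-y))$.

\begin{proposition}\label{sineprop}
For $\beta=2$ and every pattern $F$ of length $r$,
$$\Lambda(F)=\lim_{N\to\infty}\frac1N\int_{-2}^2\log\E_u\exp\Big(\sum_{i=1}^NF(u;c_i,\dots,c_{i+r-1})\Big)\,du .$$
\end{proposition}

\begin{lemma}\label{stab}
Let $K,K'$ be Hermitian matrices indexed by a finite set $V$, with spectra in $[0,1]$, and let $\E_K,\E_{K'}$ refer to the corresponding determinantal processes. Suppose that $S:\{0,1\}^V\to\R$ changes by at most $\ell$ when one coordinate is changed. Then for $0<\varepsilon<1/2$,
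$$\big|\log\E_Ke^S-\log\E_{K'}e^S\big|\le2e^\ell\varepsilon|V|+\varepsilon^{-1}\|K-K'\|_1,$$
where $\|\cdot\|_1$ is the trace norm.
\end{lemma}

\begin{proof}
Flipping each coordinate independently with probability $\varepsilon$ replaces $K$ by $\varepsilon+(1-2\varepsilon)K$. It changes $\log\E_Ke^S$ by at most $e^\ell\varepsilon|V|$. So it suffices to compare two kernels with spectra in $[\varepsilon,1-\varepsilon]$.

For such a kernel $K$ and a unit vector $v$, the function $s\mapsto\E_{K+svv^*}e^S$ is affine, since all minors are affine in $s$. It is positive for $|s|\le\varepsilon$. Hence its logarithmic derivative at $0$ has modulus at most $1/\varepsilon$. Now diagonalize $K'-K$ and integrate along the segment from $K$ to $K'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sineprop}]
Replacing $F$ by $F'$ changes the expression under the limit by at most $\int_{-2}^2\max_a|F(u;a)-F'(u;a)|\,du$. By (\ref{Gamma}), the same is true of $\Lambda$. So we may assume that $F$ vanishes for $|u|>2-2\eta$, where $\eta>0$. Then $|S_F|\le C\sqrt n$ on all of $\Y$.

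Under the probability measure $w^2$, any fixed relative deviation of $m$ from $n$ has probability exponentially small in $n$. Theorem \ref{main} and the uniform continuity of $F$ therefore give
$$\Lambda(F)=\lim_{n\to\infty}n^{-1/2}\log\sum_{\lambda\in\Y}w(\lambda)^2e^{S_F(\lambda)} .$$
By \cite{BOO}, the descents under $w^2$ form a determinantal process. Its kernel $\mathsf J$, the discrete Bessel kernel, is an orthogonal projection on $\ell^2(\Z)$. It converges to the sine kernel when $x/\sqrt n\to u\in(-2,2)$ and $x-y$ is fixed.

Let $V$ be a minimal union of consecutive intervals of length $N$ covering $[-(2-\eta)\sqrt n,(2-\eta)\sqrt n]$. Let $K$ be the restriction of $\mathsf J$ to $V$. Let $K'$ be block diagonal, equal on each interval to the sine kernel with the parameter $u$ of its left end.

Since $\sum_y\mathsf J(x,y)^2=\mathsf J(x,x)$, each of these intervals $I$ satisfies
$$\sum_{x\in I,\,y\notin I}\mathsf J(x,y)^2=\sum_{x\in I}\mathsf J(x,x)-\sum_{x,y\in I}\mathsf J(x,y)^2\le C\log N+o(1).$$
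Here we used that the corresponding quantity for the sine kernel is $O(\log N)$. Bounding the trace norm by $|V|^{1/2}$ times the Hilbert--Schmidt norm, we get
$$\limsup_{n\to\infty}\|K-K'\|_1/|V|\le C(\log N/N)^{1/2}.$$

Apply Lemma \ref{stab} to $S=S_F$ with $\varepsilon=(\log N/N)^{1/4}$. Under $K'$ the intervals are independent, and the windows that meet two intervals contribute $O(|V|/N)$ to $S_F$. The sum over the intervals is a Riemann sum. Hence $\Lambda(F)$ differs from the expression under the limit by $O((\log N/N)^{1/4})$.
\end{proof}

\end{document}
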